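# COMMUTATIVE WEIGHT SYSTEMS AND BOUNDARY EFFECTS IN THE PROJECTION PURSUIT MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Goldenshluger–Lepski procedure selects from linear estimators whose weights commute. We study what this requirement costs when the loss is measured up to a curved boundary. The setting is the projection pursuit model with β-Hölder components, observed in Gaussian white noise on the unit ball of $\mathbb R^d$, with $L_2$-loss on the whole ball. The minimax rate is $n^{-\beta/(2\beta+1)}$. If $\beta(d-2)>1$, the best oracle risk of a commutative system of *symmetric* weights has exact order $n^{-(2\beta+1)/(4\beta+d+2)}$, which is worse by a power of $n$. If $\beta(d-2)<1$, there is no loss. Symmetry is essential: for known β and every $\eta>0$, we construct a commutative system, bounded in $L_2$ operator norm, for which the procedure attains the minimax rate up to a factor $n^\eta$.

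**Key words.** linear estimators, commutative weight system, oracle risk, lower bound, projection pursuit, boundary effects.

## 1. Introduction

Let $B$ be the closed unit ball of $\mathbb R^d$, $d\ge2$, and let $H=L_2(B)$, with norm $\|\cdot\|$. Consider the experiment generated by the observation
$$Y_n(\phi)=\langle f,\phi\rangle+n^{-1/2}\int_B\phi\,dW,\qquad\phi\in H,$$
where $W$ is Gaussian white noise. The risk of an estimator is $\mathcal R[\hat f;f]=(\mathbf E_f\|\hat f-f\|^2)^{1/2}$.

Let $\mathbb H(\beta,L)$ be the Hölder ball on $\mathbb R$: the derivatives of orders $0,\dots,l=\lceil\beta\rceil-1$ are bounded by $L$, and the last one is $(\beta-l)$-Hölder with constant $L$. The projection pursuit class $\Sigma=\Sigma(\beta,L)$ consists of the functions
$$f(x)=\sum_{i=1}^d g_i(\theta_i\cdot x),\qquad g_i\in\mathbb H(\beta,L),\quad\theta_i\in\mathbb S^{d-1}.$$
Its minimax risk is of order $\varphi_n=n^{-\beta/(2\beta+1)}$. This rate is attained by model selection among orthogonal projections on spaces of sums of ridge functions [1], [2]. Those projections do not commute.

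Goldenshluger and Lepski [12] proposed a rule that selects from any family of linear estimators $\{\hat f_K,K\in\mathcal K\}$ with commuting weights. Their risk bound is the risk of a member of the family plus nonnegative terms. It therefore cannot give a rate on Σ better than the oracle risk
$$\mathcal O_n(\mathcal K)=\sup_{f\in\Sigma}\inf_{K\in\mathcal K}\mathcal R[\hat f_K;f].$$

Convolution kernels commute away from the boundary, and in [12] the boundary is set aside by measuring the loss on an inner set. In this way [11] and [12, Section 5.2] obtain the univariate sup-norm rate for projection pursuit, with weights that may be taken symmetric. We ask whether the univariate rate survives when the $L_2$-loss is measured on the whole domain, if the commutative system may be chosen freely. Put
$$\psi_n=n^{-(2\beta+1)/(4\beta+d+2)}.$$
Then $\psi_n/\varphi_n\to\infty$ exactly when $\beta(d-2)>1$.

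**Symmetric weights.** Every commutative system of symmetric weights satisfies $\mathcal O_n(\mathcal K)\ge c(\varphi_n\vee\psi_n)$ (Theorem 1). The system may depend on $n$, and neither its size nor the norms of its members are restricted. For known β the bound is attained, up to a factor $\sqrt{\ln n}$ when $\beta(d-2)=1$ (Theorem 2). Thus the boundary brings the dimension back into the rate. For $\beta=2$ and $d=10$, the exponent falls from $2/5$ to $1/4$.

**Nonsymmetric weights.** For known β and every $\eta>0$, there is a commutative system, bounded in $L_2$ operator norm, for which the rule of [12] has risk $O(n^\eta\varphi_n)$ (Theorem 3). Near the boundary it is built from nilpotent operators. Hence, for $\beta(d-2)>1$, general commutative systems outperform by a power of $n$ all systems that are diagonal in an orthonormal basis, such as those of [12, Example 5].

**Earlier work.** Commutativity remains a hypothesis in the later abstract form of the rule [14]. The lower bounds of [10] concern the cost of selecting from a given family, rather than the quality of the best commutative family. The classical lower bound valid for all orthonormal bases is the hypercube argument of Kashin [13] and Donoho [6], which gives only $\varphi_n$ here. An orthonormal basis adapted to ridge structure in the plane is constructed in [7]. Limitations caused by curvature are proved in [16] for particular frames. I know of no earlier result giving the rate $\psi_n$ or separating the two kinds of systems.

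The proof of Theorem 1 is an uncertainty principle in the spirit of [8]. The constructions borrow parabolic scaling from curvelets and wave atoms [3], [4], ridge Gegenbauer polynomials from [15], and one-sided kernels from boundary correction [9].

Section 2 describes the weights and the selection rule. Section 3 introduces partitions of the ball. The theorems are stated and proved in Section 4, and Section 5 gives two consequences.

Throughout, $n$ is sufficiently large. Constants implied by $\lesssim$ and $\asymp$ may depend on $\beta,L,d$, on fixed auxiliary functions and, in Theorem 3, on η.

## 2. Linear estimators

### 2.1. Commutative weight systems

We identify a kernel $K\in L_2(B\times B)$ with the operator $Kf(x)=\int K(t,x)f(t)\,dt$. Its operator and Hilbert–Schmidt norms are $\|K\|$ and $\|K\|_{HS}$. The linear estimator $\hat f_K(x)=Y_n(K(\cdot,x))$ satisfies
$$\mathcal R^2[\hat f_K;f]=\|Kf-f\|^2+n^{-1}\|K\|_{HS}^2.\tag{1}$$
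Kernels that are not square integrable have infinite risk and can be disregarded.

**Definition 1.** A kernel $K$ is a *weight* if $K1=1$. A set $\mathcal K$ of weights is a *commutative system* if $KK'=K'K$ for all $K,K'\in\mathcal K$. It is *symmetric* if $K(t,x)=K(x,t)$ for all $K\in\mathcal K$.

Identities between kernels are understood almost everywhere. For commuting weights, $KK'$ is the product $K\otimes K'$ of [12].

### 2.2. Selection rule

For a finite system and a constant majorant, the rule of [12] reads
$$\hat K\in\arg\min_{K\in\mathcal K}\hat R_K,\qquad\hat R_K=\max_{K'\in\mathcal K}\|\hat f_{KK'}-\hat f_{K'}\|.\tag{2}$$
The next lemma allows us to construct the commuting operators in an auxiliary space.

**Lemma 1.** *Let $C\ge1$ and $\varepsilon^2\ge n^{-1}\ln n$. Let $U$ be a linear map of $H$ into a separable Hilbert space $\mathcal H$ with $C^{-1}\|f\|\le\|Uf\|\le C\|f\|$. Let $T_\theta$, $\theta\in\mathbb S^{d-1}$, be commuting operators on $\mathcal H$ such that*
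$$\|T_\theta\|\le C,\qquad\|T_\theta\|_{HS}^2\le n\varepsilon^2,\qquad\sup_{g\in\mathbb H(\beta,1)}\|(I-T_\theta)U[g(\theta\cdot x)]\|\le\varepsilon.$$
*Then there is a commutative system $\mathcal K$ such that, with $c=c(C,\beta,L,d)$,*
$$|\mathcal K|\le n^c,\qquad\max_K\|K\|\le c,\qquad\mathcal O_n(\mathcal K)\le c\varepsilon,\qquad\sup_{f\in\Sigma}\mathcal R[\hat f_{\hat K};f]\le c\varepsilon.$$
*If $U$ is an isometry and the $T_\theta$ are orthogonal projections, then $\mathcal K$ consists of orthogonal projections.*

*Proof.* Let $H_0$ be the space of functions with mean zero. After subtraction of their means, the functions $g(\theta\cdot x)$, $g\in\mathbb H(\beta,1)$, form a relatively compact subset of $H_0$. They are ridge functions with profiles in $\mathbb H(\beta,2)$. Choose a finite-dimensional $V\subset H_0$ within distance ε of each of them.

Let $\tilde U$ coincide with $U$ on $V$ and map $H_0\ominus V$ isometrically onto $\mathcal H\ominus UV$. This is possible because both spaces are separable and infinite-dimensional. Then $\tilde U:H_0\to\mathcal H$ is invertible and $\|\tilde U^{\pm1}\|\le C$. Moreover, $\|\tilde Uf-Uf\|\le2C\varepsilon$ for the centred ridge functions above.

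Let $K_\theta$ be the identity on constants and $\tilde U^{-1}T_\theta\tilde U$ on $H_0$. These weights commute, and
$$\|K_\theta\|\lesssim1,\qquad\|K_\theta\|_{HS}^2\lesssim n\varepsilon^2,\qquad\|(I-K_\theta)[g(\theta\cdot x)]\|\lesssim\varepsilon.$$
Let $\mathcal K$ consist of the Boolean sums $I-\prod_{i=1}^d(I-K_{\theta_i})$, where the $\theta_i$ run over a minimal $n^{-1/(\beta\wedge1)}$-net of the sphere. These sums obey the same norm bounds. Moving the directions of $f\in\Sigma$ to the net changes $f$ by $O(1/n)$. Since the factors commute, each ridge component can be acted on first by its own factor. By (1), $\mathcal O_n(\mathcal K)\lesssim\varepsilon$.

For every $K\in\mathcal K$, commutativity gives
$$\|\hat f_{\hat K}-\hat f_K\|\le\hat R_K+\hat R_{\hat K}\le2\hat R_K\lesssim\|Kf-f\|+\zeta,$$
where $\zeta=n^{-1/2}\max_{K,K'}\|(KK'-K')W\|$. Gaussian concentration states that
$$\mathbf P\{\|AW\|>\|A\|_{HS}+t\|A\|\}\le e^{-t^2/2}.$$
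A union bound yields $\mathbf E\zeta^2\lesssim\varepsilon^2+n^{-1}\ln n\lesssim\varepsilon^2$, which proves the risk bound.

Under the last hypothesis of the lemma, $\tilde U$ is unitary, and Boolean sums of commuting orthogonal projections are orthogonal projections. ∎

## 3. Partitions of the ball

Put $h(x)=1-|x|^2$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ with $\sum_{j\in\mathbb Z^d}\chi^2(\cdot-j)=1$. Fix smooth functions $\omega_0,\omega_1$ such that $\omega_0=1$ on $(-\infty,1]$, $\omega_0=0$ on $[2,\infty)$, and $\omega_1^2(s)=\omega_0^2(s)-\omega_0^2(2s)$. Then $\omega_1$ is supported in $[1/2,2]$.

**Definition 2.** Let $\delta_0$ be a small dyadic number. The *partition of depth $\delta_0$* consists of the following functions, where $j\in\mathbb Z^d$ and functions vanishing on $B$ are discarded:

- the *inner patches* $\omega_1(h/\delta)\chi(x/\sqrt\delta-j)$, of dyadic sizes $\delta\in(\delta_0,1]$;
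- the *boundary patches* $\omega_0(h/\delta)\chi(x/\sqrt\delta-j)$, of size $\delta=\delta_0$.

The squares of the patches sum to one on $B$. There are $O(\delta^{-(d-1)/2})$ patches of size δ.

For each patch α, fix a unit vector $v$ such that $|x-v|\lesssim\sqrt\delta$ on $B\cap\operatorname{supp}\alpha$. We have
$$2(1-v\cdot x)=h(x)+|x-v|^2.\tag{3}$$
Hence there is a constant $c_1\ge1$ such that α vanishes at the points of $B$ with $1-v\cdot x\ge c_1\delta/2$. Introduce local coordinates
$$x=\sqrt\delta\,y+(1-\delta z)v,\qquad y\in v^\perp,\ z\in\mathbb R,\tag{4}$$
with Jacobian $\delta^{(d+1)/2}$. Then $h/\delta=2z-\delta z^2-|y|^2$, and the cap $\{x\in B:1-v\cdot x<c_1\delta\}$ becomes
$$\Omega=\{(y,z):|y|^2\le2z-\delta z^2,\ z<c_1\}.$$
This set lies inside the cube $[-2c_1,2c_1]^d$. In local coordinates, the derivatives of α of each order are bounded uniformly over all patches.

Fix an integer $M\ge1$. The constants in the next two lemmas depend on $M$.

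**Lemma 2.** *Let $F$ be smooth and compactly supported inside $[-2c_1,2c_1]^{d'}$, $d'\le d$. Let ξ be a unit vector and $N,\nu\ge1$. Suppose that $|\partial_\xi^MF|\le b\nu^M$, and $|\partial_u^MF|\le b$ for all unit vectors $u\perp\xi$. Then the projection on the Fourier frequencies $\ell$ of the cube satisfying*
$$|\ell\cdot\xi|\le N\nu,\qquad|\ell-(\ell\cdot\xi)\xi|\le N$$
*has rank $O(N^{d'}\nu)$ and approximates $F$ in $L_2$ with error $O(bN^{-M})$.*

*Proof.* The rank bound is a count of lattice points. Complete ξ to an orthonormal basis. Each omitted frequency has $|\ell\cdot\xi|>N\nu$, or $|\ell\cdot u|>N/\sqrt d$ for another basis vector $u$. Apply Parseval's identity to the corresponding derivatives of order $M$. ∎

Fix $a\in C_c^\infty((0,1))$ with $\int a=1$ and $\int s^ja(s)\,ds=0$ for $1\le j<M$. Put
$$\kappa=(8\sqrt{2c_1})^{-1},\qquad\Gamma=\{(y,z):|y|\le2\kappa z\}.$$
For $u\in\Gamma$, define an operator on $L_2(\Omega)$ by
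$$A_uF=\int a(s)F(\cdot+su)\,ds,$$
where $F$ is extended by zero outside Ω.

**Lemma 3.** *Let $\delta\le1/(2c_1)$. The operators $A_u$, $u\in\Gamma$, commute, and $\|A_u\|\le\|a\|_1$. If $u_1,\dots,u_d\in\Gamma$ are linearly independent, then $T=A_{u_1}\cdots A_{u_d}$ satisfies*
$$\|T\|_{HS}^2\lesssim|\det(u_1,\dots,u_d)|^{-1},\qquad\|F-TF\|\lesssim\sum_j\sup_\Omega|\partial_{u_j}^MF|$$
*for every smooth $F$ on Ω that vanishes for $z\ge c_1/2$.*

*Proof.* On Ω we have $|y|\le\sqrt{2c_1}$ and $2-2\delta z\ge1$. So $2z-\delta z^2-|y|^2$ has a positive derivative on Ω in every direction $u\in\Gamma\setminus\{0\}$. A ray in such a direction can leave Ω only through $\{z=c_1\}$, and further shifts from Γ cannot bring it back.

The contractions $\sigma_uF=F(\cdot+u)|_\Omega$ therefore satisfy $\sigma_u\sigma_{u'}=\sigma_{u+u'}$. This proves the first assertion. It also shows that $T$ is the restriction to Ω of a convolution whose kernel has squared $L_2$-norm $\|a\|_2^{2d}/|\det(u_1,\dots,u_d)|$.

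The zero extension of $F$ is smooth along the rays considered. Taylor's formula gives $|F-A_uF|\lesssim\sup_\Omega|\partial_u^MF|$. Telescoping the product completes the proof. ∎

## 4. Main results

### 4.1. Lower bound for symmetric weights

Fix a nonzero real function $w\in C_c^\infty((1,2))$. For $k\ge1$, define operators between complex $L_2$-spaces by
$$J_\theta u(x)=\int_1^2w(\tau)u(\tau)e^{\mathrm ik\tau\theta\cdot x}\,d\tau,\qquad x\in B.$$

**Lemma 4.** (i) *We have $\|J_\theta\|_{HS}^2\asymp1$ and $\|J_\theta\|^2\lesssim1/k$. For every Hilbert–Schmidt operator $Z$ defined on $L_2(B)$,*
$$\int_{\mathbb S^{d-1}}\|ZJ_\theta\|_{HS}^2\,d\theta\lesssim k^{-d}\|Z\|_{HS}^2.\tag{5}$$

(ii) *For large $k$, uniformly over $|\theta\cdot\theta'|\le1/2$, the operator $G=J_{\theta'}^*J_\theta$ satisfies*
$$\|G\|\lesssim k^{-(d+2)/2},\qquad\|G\|_{HS}^2\asymp k^{-(d+1)}.\tag{6}$$

*Proof.* (i) We have $\|J_\theta\|_{HS}^2=|B|\,\|w\|_2^2$. The operator norm bound is the one-dimensional Plancherel identity. Next, $J_\theta^*b(\tau)=w(\tau)\hat b(k\tau\theta)$, where $\hat b$ is the Fourier transform of $b1_B$. Plancherel's identity in polar coordinates gives $\int\|J_\theta^*b\|^2d\theta\lesssim k^{-d}\|b\|^2$. Summing over the images under $Z^*$ of an orthonormal basis proves (5).

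(ii) The Fourier transform of the ball has the expansion
$$\int_Be^{\mathrm i\xi\cdot x}dx=c_d|\xi|^{-(d+1)/2}\cos\Big(|\xi|-\frac{(d+1)\pi}4\Big)+O(|\xi|^{-(d+3)/2}),$$
with $c_d>0$, by the asymptotics of Bessel functions [17, Chapter VIII]. Put $\Phi(\tau,\tau')=|\tau\theta-\tau'\theta'|$, so that $1\le\Phi\le4$. The kernel of $G$ is
$$c_d\,w(\tau)w(\tau')(k\Phi)^{-(d+1)/2}\cos\Big(k\Phi-\frac{(d+1)\pi}4\Big)+O(k^{-(d+3)/2}).$$
The mixed derivative
$$\Phi_{\tau\tau'}=-\tau\tau'\big(1-(\theta\cdot\theta')^2\big)\Phi^{-3}$$
is bounded away from zero.

We use Hörmander's lemma [17, Chapter IX, §1]. It states that if $b\in C_c^\infty(\mathbb R^2)$, Φ is real and smooth, and $\Phi_{\tau\tau'}\ne0$ on the support of $b$, then the operator with kernel $be^{\pm\mathrm ik\Phi}$ has $L_2$-norm $O(k^{-1/2})$. The bound is uniform over compact families of $(b,\Phi)$. This gives the first part of (6).

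For the second part, write $\cos^2t=(1+\cos2t)/2$. Since $\tau\Phi_\tau+\tau'\Phi_{\tau'}=\Phi\ge1$, integration by parts shows that the oscillating term has relative size $O(1/k)$. ∎

**Theorem 1.** *There is $c=c(\beta,L,d)>0$ such that, for all large $n$, every symmetric commutative system $\mathcal K$ satisfies*
$$\mathcal O_n(\mathcal K)\ge c\,(\varphi_n\vee\psi_n).$$
*The bound already holds for functions with a single ridge component, and the condition $K1=1$ is not needed.*

*Proof.* Write $\varepsilon=\mathcal O_n(\mathcal K)$. Commuting compact self-adjoint operators have a common orthonormal eigenbasis $(e_j)$. Minimizing (1) over the eigenvalues gives
$$\sum_j\min\{\langle f,e_j\rangle^2,n^{-1}\}\le2\varepsilon^2,\qquad f\in\Sigma.\tag{7}$$

*Step 1: one projection for each direction.* Let $\rho(s)=\int w(\tau)\cos(\tau s)\,d\tau$, and let $\epsilon_i$ be independent random signs. Put
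$$g(s)=c_0k^{-\beta}\sum_{i\in\mathbb Z}\epsilon_i\rho(ks-i).$$
Since ρ is a Schwartz function, $g\in\mathbb H(\beta,L)$ for all signs and all $k\ge1$, provided $c_0$ is small.

The function $u\mapsto\rho(s-u)\rho(s'-u)$ has spectrum in $[-4,4]$, and $4<2\pi$. Poisson summation therefore yields
$$\sum_i\rho(s-i)\rho(s'-i)=\pi\int w^2(\tau)\cos\big(\tau(s-s')\big)\,d\tau.$$
Thus $X_j=\langle g(\theta\cdot x),e_j\rangle$ is a Rademacher sum with variance $\pi c_0^2k^{-2\beta}\|J_\theta^*e_j\|^2$. As $\mathbf EX_j^4\le3(\mathbf EX_j^2)^2$, the Paley–Zygmund inequality gives
$$\mathbf E\min\{X_j^2,n^{-1}\}\ge\tfrac1{24}\min\{\mathbf EX_j^2,n^{-1}\}.$$

Let $P_\theta$ be the orthogonal projection on the span of those $e_j$ for which $\mathbf EX_j^2>1/n$. Put $R_\theta=(I-P_\theta)J_\theta$. Averaging (7) over the signs, we obtain
$$\|P_\theta\|_{HS}^2\lesssim n\varepsilon^2,\qquad\|R_\theta\|_{HS}^2\lesssim k^{2\beta}\varepsilon^2.\tag{8}$$
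The projections $P_\theta$ commute and are measurable in θ.

By Lemma 4(i),
$$1\lesssim\|R_\theta\|_{HS}^2+\|P_\theta J_\theta\|_{HS}^2\lesssim\varepsilon^2(k^{2\beta}+n/k).$$
Taking $k=n^{1/(2\beta+1)}$ gives $\varepsilon\gtrsim\varphi_n$.

*Step 2: use of commutativity.* Now let $k$ be any large number. Fix spherical caps $\Theta,\Theta'$ such that $|\theta\cdot\theta'|\le1/2$ on $\Theta\times\Theta'$. Double integrals below are taken over this set. Put
$$G=J_{\theta'}^*J_\theta,\qquad\tilde G=(P_{\theta'}J_{\theta'})^*(P_\theta J_\theta),\qquad Q=\iint\operatorname{tr}(G^*\tilde G).$$
Exchanging the two projections gives $\tilde G=(P_\theta J_{\theta'})^*(P_{\theta'}J_\theta)$. By (6), the Cauchy–Schwarz inequality, (5) and (8),
$$|Q|\lesssim k^{-(d+2)/2}\iint\|P_\theta J_{\theta'}\|_{HS}\|P_{\theta'}J_\theta\|_{HS}\lesssim k^{-(d+2)/2}k^{-d}\,n\varepsilon^2.\tag{9}$$

*Step 3: use of the small bias.* By (6), $Q_0=\iint\|G\|_{HS}^2\asymp k^{-d-1}$. Put $s=k^{2\beta-d}\varepsilon^2$ and expand
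$$\tilde G=G-J_{\theta'}^*R_\theta-R_{\theta'}^*J_\theta+R_{\theta'}^*R_\theta.$$
By (5) and (8), $\iint\|J_{\theta'}^*R_\theta\|_{HS}^2\lesssim s$. The second term therefore contributes $O(\sqrt{Q_0s})$ to $Q$. The same holds for the third term.

The last term contributes $\operatorname{tr}(X'^*X)$, where
$$X=\int_\Theta R_\theta J_\theta^*\,d\theta,\qquad X'=\int_{\Theta'}R_\theta J_\theta^*\,d\theta.$$
For any Hilbert–Schmidt operator $Z$, (5) and (8) give
$$|\operatorname{tr}(Z^*X)|\le\int\|R_\theta\|_{HS}\|ZJ_\theta\|_{HS}\,d\theta\lesssim\sqrt s\,\|Z\|_{HS}.$$
Hence $\|X\|_{HS}^2\lesssim s$, and likewise for $X'$. Altogether,
$$|Q-Q_0|\lesssim\sqrt{Q_0s}+s.$$

If $\varepsilon^2\le c'k^{-2\beta-1}$ for a sufficiently small constant $c'$, then $|Q|\ge Q_0/2$, and (9) gives $n\varepsilon^2\gtrsim k^{d/2}$. In all cases, therefore,
$$\varepsilon^2\gtrsim\min\{k^{-2\beta-1},\,k^{d/2}/n\}.$$
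For $k=n^{2/(4\beta+d+2)}$, both terms equal $\psi_n^2$. ∎

### 4.2. Attainability of the lower bound

**Theorem 2.** *Let $\beta(d-2)\ne1$. There is a commutative system $\mathcal K$ of polynomially many orthogonal projections, depending on $n$ and β, such that rule (2) satisfies*
$$\mathcal O_n(\mathcal K)+\sup_{f\in\Sigma}\mathcal R[\hat f_{\hat K};f]\lesssim\varphi_n\vee\psi_n.$$
*If $\beta(d-2)=1$, the same holds with $\varphi_n\sqrt{\ln n}$ on the right.*

*Proof.* Let $\delta_0$ be the smallest dyadic number that is at least $n^{-2/(4\beta+d+2)}$. Use the partition of depth $\delta_0$, and put
$$k_\delta=(n\delta^{d/2})^{1/(2\beta+1)}.$$
Then $k_\delta\delta\ge1$ for $\delta\ge\delta_0$, and $k_{\delta_0}\delta_0\lesssim1$.

For an inner patch, use coordinates (4) and the real Fourier basis of $[-2c_1,2c_1]^d$. For a boundary patch, flatten the sphere by
$$x=\sqrt\delta\,y+\big(\sqrt{1-\delta|y|^2}-\delta z\big)v,\qquad(y,z)\in[-2c_1,2c_1]^{d-1}\times[0,2c_1],$$
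and use the Fourier basis in $y$ times the Legendre basis in $z$. This box is mapped into $B$ and covers the patch. The Jacobian is again $\delta^{(d+1)/2}$, and the patch again has bounded derivatives. In these coordinates
$$\theta\cdot x=\theta\cdot v+\sqrt\delta\,\theta\cdot y+\delta\,q(y,z),\tag{10}$$
where the derivatives of $q$ are bounded.

The map $Uf=(\delta^{(d+1)/4}\alpha f)_\alpha$, written in local coordinates, is an isometry into the direct sum of the $L_2$-spaces of the boxes. We take $T_\theta$ to be a coordinate projection in the bases just described.

Fix $M>2d\beta$. The Littlewood–Paley decomposition of $g\in\mathbb H(\beta,1)$ gives $g=\sum_{s\ge0}g_s$ with $|g_s^{(j)}|\lesssim2^{s(j-\beta)}$ for $0\le j\le M$. Consider a patch α of size δ, and write $k=k_\delta$. The terms with $2^s>k$ sum to $O(k^{-\beta})$. For $2^s\le k$, put
$$F_s=\alpha\,g_s(\theta\cdot x),\qquad\nu_s=1+2^s\sqrt\delta,\qquad N_s=(k2^{-s})^{1/(2d)}.$$

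On an inner patch, $\theta\cdot x$ is affine in $(y,z)$, with gradient of length at most $\sqrt\delta$. Lemma 2 applies with ξ along this gradient, $b\asymp2^{-s\beta}$, $\nu=\nu_s$ and $N=N_s$.

On a boundary patch, $2^s\delta\lesssim1$. By (10), the derivatives of $F_s$ of order at most $M$ in $z$, and in the $y$-directions orthogonal to θ, are $O(2^{-s\beta})$. The $M$-th derivative in the remaining direction is $O(2^{-s\beta}\nu_s^M)$. Apply Lemma 2 in $y$ for each $z$, and Jackson's theorem in $z$ with polynomials of degree at most $N_s$.

In both cases, $O(N_s^d\nu_s)$ basis functions approximate $F_s$ with error $O(2^{-s\beta}N_s^{-M})$. They depend on θ but not on $g$. Let $T_\theta$ retain all of them, for every $s$. On this patch, the rank and the error in local coordinates are bounded by constant multiples of
$$\sum_{2^s\le k}N_s^d\nu_s\lesssim\sqrt k+k\sqrt\delta\lesssim k\sqrt\delta,\qquad k^{-\beta}+\sum_{2^s\le k}2^{-s\beta}N_s^{-M}\lesssim k^{-\beta}.$$

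Sum over the patches, take the Jacobian into account, and use $k_\delta^{2\beta+1}=n\delta^{d/2}$. This gives
$$n^{-1}\|T_\theta\|_{HS}^2+\|(I-T_\theta)U[g(\theta\cdot x)]\|^2\lesssim\sum_\delta\delta k_\delta^{-2\beta}=\varphi_n^2\sum_\delta\delta^{\frac{1-\beta(d-2)}{2\beta+1}},$$
where δ runs over the dyadic numbers in $[\delta_0,1]$. The right side is a geometric sum whose extreme terms are of order $\varphi_n^2$ and $\psi_n^2$. When $\beta(d-2)=1$, it has $O(\ln n)$ equal terms. Lemma 1 completes the proof. ∎

### 4.3. Nonsymmetric weights

**Theorem 3.** *For every $\eta>0$ there is $C=C(\eta,\beta,L,d)$ with the following property. For all large $n$ there is a commutative system $\mathcal K$, depending on $n$, β and η, such that $|\mathcal K|\le n^C$, $\max_K\|K\|\le C$, and rule (2) satisfies*
$$\mathcal O_n(\mathcal K)+\sup_{f\in\Sigma}\mathcal R[\hat f_{\hat K};f]\le Cn^\eta\varphi_n.$$

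The idea is to average inwards along the level sets of $\theta\cdot x$, using Lemma 3. This fails near the poles $\pm\theta$, where the level sets are almost tangent to the sphere. We therefore first split a ridge function according to the distance from its poles, by operators that do not depend on θ.

*Proof.* Let Λ and $N$ be powers of two with $\Lambda\asymp n^{1/(2\beta+1)}$ and $N\asymp n^{2\eta/(5d)}$. We may assume η is so small that $N^2<\Lambda$ and $N^{4d}\le n$. Choose $M$, independently of $n$, so that $n^dN^{-M}\le n^{-2}$. Put
$$r(x)=\sqrt{1-(\theta\cdot x)^2}.$$

We use the Bernstein–Markov inequality (see [5]): a polynomial $q$ of degree at most λ satisfies on $[-1,1]$
$$|q^{(j)}(t)|\lesssim\Big(\frac{\lambda}{\sqrt{1-t^2}+1/\lambda}\Big)^j\|q\|_\infty,\qquad j\le M.\tag{11}$$
By the case $j=1$, $|q|\ge\|q\|_\infty/2$ on an interval of length of order $\lambda^{-2}$. Hence, for $\lambda\le\Lambda$,
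$$\|q\|_\infty\lesssim\lambda^{(d+1)/2}\|q(\theta\cdot x)\|\lesssim n^d\|q(\theta\cdot x)\|.\tag{12}$$

*Step 1: decomposition by degree.* Let $\Pi_\lambda$ be the orthogonal projection of $H$ on polynomials of degree at most λ. For dyadic $\lambda\in(N^2,\Lambda]$, put $\Delta_\lambda=\Pi_\lambda-\Pi_{\lambda/2}$.

The Gegenbauer polynomials $C_l^{d/2}$ are orthogonal for the weight $(1-t^2)^{(d-1)/2}$. They are eigenfunctions of
$$\mathcal L=(1-t^2)\partial_t^2-(d+1)t\,\partial_t,$$
with eigenvalues $-l(l+d)$. The function $C_l^{d/2}(\theta\cdot x)$ is orthogonal in $H$ to all polynomials of degree less than $l$ [15]. Indeed, the average of such a polynomial over the slice $\theta\cdot x=t$ is a polynomial in $t$ of degree less than $l$.

Let $p$ be a polynomial of degree at most Λ with $\|p\|_\infty\lesssim1$. Then
$$f_\lambda:=\Delta_\lambda[p(\theta\cdot x)]=p_\lambda(\theta\cdot x),$$
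where $p_\lambda$ is the part of the Gegenbauer expansion of $p$ with degrees in $(\lambda/2,\lambda]$. By (12), there is a polynomial $\tilde p_\lambda$ such that
$$\|p_\lambda\|_\infty\lesssim n^d,\qquad p_\lambda=\mathcal L^M\tilde p_\lambda,\qquad\|\tilde p_\lambda\|_\infty\lesssim n^d\lambda^{-2M}.\tag{13}$$

*Step 2: decomposition by distance from the poles.* Let $i_\lambda$ be the largest integer with $N^{i_\lambda+2}\le\lambda$. It is nonnegative and bounded independently of $n$. For $0\le i\le i_\lambda$, put
$$D_iF(x)=\int a(s)F\big((1-s/k)x\big)\,ds,\qquad k=\lambda N^i.$$
These operators are uniformly bounded on $H$ and in sup-norm. They preserve the direction of a ridge polynomial and do not raise its degree. We claim that
$$|D_if_\lambda-f_\lambda|\lesssim n^{-2}\ \text{ if }r\ge N^{1-i},\qquad|D_if_\lambda|\lesssim n^{-2}\ \text{ if }r\le N^{-1-i}.\tag{14}$$

Contraction towards the origin does not decrease $r$. So Taylor's formula and (11) bound the first quantity by a constant times $n^d(\lambda/(kr))^M\le n^dN^{-M}$.

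For the second quantity, put $t=\theta\cdot x$, so that $|t|\ge1/2$. Substituting $t(1-s/k)$ for the variable turns $\mathcal L$ into
$$(k^2r^2/t^2+2ks-s^2)\,\partial_s^2+(d+1)(k-s)\,\partial_s.$$
On $[0,1]$, the coefficients and their derivatives are $O(k^2r^2+k)=O(\lambda^2N^{-2})$. Integrating by parts against $a$ and using (13), we obtain the bound $O(n^dN^{-2M})$. This proves (14).

Put $D_{-1}=0$, $D_{i_\lambda+1}=I$, and $S_i=D_i-D_{i-1}$ for $0\le i\le i_\lambda+1$. Then $\sum_iS_i=I$. By (14), $S_if_\lambda=O(n^{-2})$ outside the zone
$$Z_i=\{N^{-1-i}\le r\le N^{2-i}\}\quad(i\le i_\lambda),\qquad Z_i=\{r\le N^{2-i}\}\quad(i=i_\lambda+1).$$

*Step 3: the map $U$.* For the pair $(\lambda,i)$, use the partition of depth $N^{-2i-4}$. Put
$$Uf=\Big(\Pi_{N^2}f,\ (I-\Pi_\Lambda)f,\ \big(\delta^{(d+1)/4}\alpha\,S_i\Delta_\lambda f\big)_{\lambda,i,\alpha}\Big).$$
The last components are written in coordinates (4). They belong to $L_2$ of the cube for inner patches, and to $L_2(\Omega)$ for boundary patches.

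For each λ, the operators $S_i$ are bounded in norm and in number, and they sum to $I$. Hence $\sum_i\|S_iF\|^2\asymp\|F\|^2$, and $\|Uf\|\asymp\|f\|$. The map $U$ does not depend on θ.

*Step 4: the operators $T_\theta$.* Let $T_\theta$ be the identity on the first component, which has dimension $O(N^{2d})$, and zero on the second. Call a patch for $(\lambda,i)$ *active* if it does not vanish identically on $Z_i$. On inactive patches, put $T_\theta=0$. Since $\sum\alpha^2=1$, their total squared error is $O(n^{-4})$ for each $(\lambda,i)$.

We next count the active patches. Write $R=N^{2-i}$. The zone $Z_i$ lies within distance $\sqrt2R$ of $\pm\theta$. On an inner patch, $r^2\ge h\ge\delta/2$. So active patches have $\delta\le2R^2$, and there are $O((R/\sqrt\delta)^d)$ of size δ. Summing over $\delta\ge N^{-2i-4}$ gives $O(N^{4d})$ active patches for each $(\lambda,i)$.

Fix an active patch, and put $F=\alpha S_if_\lambda$. The number $r(x)$ is the length of the vector $(\sqrt{h(x)},\,x-(\theta\cdot x)\theta)$. By (3),
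$$|r(x)-r(v)|\le\sqrt{2c_1\delta}\quad\text{on }\Omega.\tag{15}$$
In local coordinates, the gradient of $\theta\cdot x$ is
$$\gamma=(\sqrt\delta\,\theta^\top,-\delta\,\theta\cdot v),\qquad\theta^\top=\theta-(\theta\cdot v)v,\qquad|\theta^\top|=r(v).$$
Thus $|\gamma|\lesssim\sqrt\delta\,(r+\sqrt\delta)$ on Ω. By (11), the local derivatives of $S_if_\lambda$ of order $j\le M$ are at most a constant times
$$n^d\Big(\lambda\sqrt\delta\ \frac{r+\sqrt\delta}{r+1/\lambda}\Big)^j.\tag{16}$$
Its derivatives in directions orthogonal to γ vanish. There are three cases.

(a) *Inner patch.* Here $r\ge\sqrt{\delta/2}$ on the support of α, so the bracket in (16) is $O(\lambda)$. Let $T_\theta$ be the projection of Lemma 2 with $\xi=\gamma/|\gamma|$ and $\nu=\lambda$.

(b) *Boundary patch, $i\le i_\lambda$.* Some point of the patch has $r\ge N^{-1-i}=N\sqrt\delta$. By (15), $r\ge N\sqrt\delta/2$ on all of Ω. The bracket in (16) is again $O(\lambda)$. The vector
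$$u_0=(y_0,1),\qquad y_0=\sqrt\delta\,(\theta\cdot v)\,\theta^\top/|\theta^\top|^2,$$
is orthogonal to γ, and $|y_0|\le2/N\le\kappa$.

Choose an orthonormal basis $\xi_1,\dots,\xi_{d-1}$ of $v^\perp$ with $\xi_1=\theta^\top/|\theta^\top|$, and put $u_j=u_0+\kappa(\xi_j,0)$. The vectors $u_0,\dots,u_{d-1}$ lie in Γ, and their determinant has modulus $\kappa^{d-1}$. All of them except $u_1$ are orthogonal to γ. Put
$$T_\theta=A_{u_1/(N\lambda)}\prod_{j\ne1}A_{u_j/N}.\tag{17}$$

(c) *Boundary patch, $i=i_\lambda+1$.* Now $\sqrt\delta=N^{-i_\lambda-3}<1/\lambda$, so the bracket in (16) is at most one. Use (17) with $y_0=0$ and any orthonormal basis $(\xi_j)$.

In all three cases, Lemma 2 or Lemma 3 gives, on the patch,
$$\|T_\theta\|\lesssim1,\qquad\|T_\theta\|_{HS}^2\lesssim N^d\lambda,\qquad\|F-T_\theta F\|\lesssim n^dN^{-M}\le n^{-2}.$$

*Step 5: conclusion.* On each component of $\mathcal H$, all the operators $T_\theta$ lie in one commutative algebra. This algebra consists of scalars, consists of Fourier multipliers, or is generated by the $A_u$, $u\in\Gamma$. So the $T_\theta$ commute.

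Summing over active patches, over $i$ and over dyadic λ, we get
$$\|T_\theta\|_{HS}^2\lesssim N^{5d}\Lambda,\qquad\|(I-T_\theta)U[p(\theta\cdot x)]\|^2\lesssim N^{4d}n^{-4}\ln n\le n^{-2}.$$
By Jackson's theorem, every $g\in\mathbb H(\beta,1)$ is within $O(\Lambda^{-\beta})$ on $[-1,1]$ of a polynomial $p$ of the kind considered. Lemma 1 therefore applies with
$$\varepsilon^2\asymp\Lambda^{-2\beta}+N^{5d}\Lambda/n\asymp n^{2\eta}\varphi_n^2.\qquad∎$$

**Remark 1.** The weights of Theorems 2 and 3 are bounded in $L_2$ operator norm, which suffices for $L_2$-loss. No bound is claimed for their $L_1$-type constant $C_{\mathcal K}$ of [12, Corollary 1]. I do not know whether the factor $n^\eta$ in Theorem 3, or the logarithm in Theorem 2, can be removed.

## 5. Some consequences

### 5.1. Arbitrary selection rules

For bounded systems of moderate size, Theorem 1 also limits the actual risk of every selection rule.

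**Corollary 1.** *Let $\mathcal K_n$ be finite symmetric commutative systems with $\max_K\|K\|\le C$ and $\ln|\mathcal K_n|=o(n^{d/(4\beta+d+2)})$. Then, for large $n$, every data-driven choice $\tilde K\in\mathcal K_n$ satisfies*
$$\sup_{f\in\Sigma}\mathcal R[\hat f_{\tilde K};f]\gtrsim\psi_n.$$

*Proof.* Each loss $\|\hat f_K-f\|$ is a $Cn^{-1/2}$-Lipschitz function of the noise. The Gaussian Poincaré and concentration inequalities give
$$\mathbf E_f\min_K\|\hat f_K-f\|\ge\min_K\mathcal R[\hat f_K;f]-Cn^{-1/2}\big(1+\sqrt{2\ln|\mathcal K_n|}\big).$$
The subtracted term is $o(\psi_n)$, because $n\psi_n^2=n^{d/(4\beta+d+2)}$. Apply Theorem 1. ∎

### 5.2. Approximation of ridge functions in orthonormal bases

**Corollary 2.** *For every orthonormal basis of $L_2(B)$ and every large $m$, there is a ridge function $g(\theta\cdot x)$, $g\in\mathbb H(\beta,L)$, whose best $m$-term approximation error is at least $c(\beta,L,d)\,m^{-(2\beta+1)/d}$.*

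*Proof.* Let $\sigma_m$ be the supremum of these errors. Apply Theorem 1 to all coordinate projections of rank $m$. By (1), $\sigma_m^2+m/n\ge c^2\psi_n^2$. Take the smallest $n$ with $c^2n\psi_n^2\ge2m$. Then $\sigma_m^2\ge c^2\psi_n^2/2$ and $\psi_n\asymp m^{-(2\beta+1)/d}$. ∎

Polynomials of degree $m$ in the right direction approximate the same functions with error $O(m^{-\beta})$. When $\beta(d-2)>1$, no orthonormal basis of the ball achieves this order for all directions at once.
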